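# Long-Step Proximal Point Algorithms for Strongly Monotone Equilibrium Problems without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study solvable $\mu$-strongly monotone equilibrium problems without any convexity or generalized convexity assumption in the second variable. Proximal subproblems are assumed to be solved globally. Let $L>\mu$ and $M\ge0$ bound the first and second order interaction between the two variables. If the starting point lies within a known distance $R<2\mu/M$ of the solution, then corrected proximal steps of parameter $1/\mu$ converge linearly with factor $q=\sqrt{1-\mu^2/L^2}$. For $M=0$ the convergence is global, and the error bound $Rq^N$ after $N$ steps is exactly the dimension-free minimax error, even for randomized methods. Exponentially many steps in the dimension are needed if the proximal parameters are bounded by a number below $1/(2\mu)$, or if $R>2\mu/M$ and $L$ is large enough. For solvable mixed and inverse mixed variational inequalities with a strongly monotone Lipschitz-continuous operator on $\mathbb R^n$, we obtain global linear convergence for arbitrary lower semicontinuous functions.

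**Keywords:** Proximal point algorithms; equilibrium problems; mixed variational inequalities; nonconvex optimization; oracle complexity

## 1 Introduction

Given a nonempty closed convex set $K\subseteq\mathbb R^n$ and $f:K\times K\to\mathbb R$, we consider the *equilibrium problem* (see [5])

$$\text{find } \bar x\in K:\quad f(\bar x,y)\ge0,\quad\forall y\in K.\tag{EP}$$

Two of its instances are built from an operator $T$ and a function $\varphi$. They are the *mixed variational inequality* and the *inverse mixed variational inequality*, governed respectively by

$$f(x,y)=\langle T(x),y-x\rangle+\varphi(y)-\varphi(x),\tag{MVI}$$

$$f(x,y)=\langle x,T(y)-T(x)\rangle+\varphi(y)-\varphi(x).\tag{IMVI}$$

Many algorithms for these problems rest on the proximal step

$$z\in\operatorname*{argmin}_{y\in K}\Big\{f(x,y)+\frac1{2\beta}\|y-x\|^2\Big\},\tag{1.1}$$

whose classical analysis needs $f(x,\cdot)$ to be convex (see [17], and [1] for recent linear rates).

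Iusem and Lara [14] replaced convexity by Polyak's strong quasiconvexity [16]. Grad, Lara and Marcavillaca [12] added inertia and relaxation, with nonconvex (MVI) and (IMVI) as their main targets. Both papers treat pseudomonotone bifunctions and require $1/(\gamma-8\eta)<\beta<1/(4\eta)$, where $\gamma$ is the modulus of strong quasiconvexity and $\eta$ is a Lipschitz-type constant. For (MVI), strong quasiconvexity of $\varphi$ is not enough there, since the hypothesis concerns all the functions $\langle T(x),\cdot\rangle+\varphi$. The authors of [12] report that their algorithm also converged in a run with a much too large $\beta$, and they ask which other hypotheses ensure convergence. They name weaker quasiconvexity assumptions as their next goal.

Després and Pischke [9, 10] have since obtained quantitative versions of these results in nonlinear spaces, still under strong quasiconvexity and $\gamma>12\eta$. Other nonconvex approaches use prox-convexity [11] or star-monotonicity [7].

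This raises two questions. How much convexity does the step (1.1) need, once a solution exists? And what does the absence of convexity cost? We answer both for strongly monotone problems satisfying the hypotheses of Section 3, with constants $\mu,L,M$ and initial distance at most $R$.

1. **No convexity is needed if the step is long.** For $MR<2\mu$, the step (1.1) with $\beta=1/\mu$, followed by a correction, converges linearly (Theorem 6). Problem (IMVI) always has $M=0$, so the convergence is global. An inertial variant converges globally for (MVI) with a nonlinear operator on $\mathbb R^n$ (Theorem 13).
2. **The cost is determined exactly.** For $M=0$ and $L>\mu$, the best dimension-free error after $N$ proximal calls is $R(1-\mu^2/L^2)^{N/2}$. For $0<MR<2\mu$ this holds up to a factor independent of $N$ (Theorem 8). Thus the factor $L/\mu$ in the convex complexity bound becomes $(L/\mu)^2$, and no inertia or relaxation can improve it.
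3. **The thresholds are sharp.** For $M=0$ every $\beta>1/(2\mu)$ works, whereas any smaller bound on the parameters forces exponentially many calls. The same exponential growth occurs for $MR>2\mu$ and large enough $L$, whatever the parameters (Theorem 10).

We also show that the algorithm of [12] itself, with suitable parameters, converges linearly without convexity when $L<\sqrt2\mu$ (Theorem 15). We are not aware of earlier results of type 1–3. Our monotonicity hypothesis is stronger than the one in [12]. As in that paper, we assume that (1.1) can be solved globally, and we count these steps rather than their cost.

Section 2 collects notation and two lemmas. Section 3 presents the algorithm, its convergence and the lower bounds. Section 4 contains the applications.

## 2 Preliminaries and Basic Definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb B$ for the closed unit ball and $P_K$ for the projection onto $K$. Also, $t_+:=\max\{t,0\}$. For $h:K\to\mathbb R$, $c\in\mathbb R^n$ and $\beta\in\,]0,+\infty]$, let

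$$\operatorname{Prox}_{\beta h}(K,c):=\operatorname*{argmin}_{y\in K}\{h(y)+b\|y-c\|^2\},\qquad b:=\frac1{2\beta}.$$

The letter $b$ keeps this meaning throughout, with $b=0$ for $\beta=+\infty$.

The function $h$ is *strongly quasiconvex* with modulus $\gamma>0$ if, for all $x,y\in K$ and $\lambda\in[0,1]$,

$$h(\lambda x+(1-\lambda)y)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2 .$$

An operator $T$ is *$\mu$-strongly monotone* if $\langle T(x)-T(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$ in its domain.

**Lemma 1** (cf. [3, Lemma 2.2]) *If $v$ is uniformly distributed on the unit sphere of a $D$-dimensional subspace of $\mathbb R^n$, then for all $\xi\in\mathbb R^n$ and $\epsilon\in\,]0,1[$,*

$$\mathbb P\big(|\langle\xi,v\rangle|>\epsilon\|\xi\|\big)\le2e^{-D\epsilon^2/2}.$$

The next lemma says when lowering a function leaves a proximal step unchanged.

**Lemma 2** *Let $H,\delta>0$, $0<\epsilon<\delta^2/(6H)$, $b\ge0$ and $u\in\mathbb R^n$. Let $\varphi\le\psi$ be continuous functions from $\mathbb B$ to $[-H,H]$. Suppose that for every $w\in\mathbb B$ with $\varphi(w)<\psi(w)$ there is $p\in\mathbb B$ such that*

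(i) $\langle u,w\rangle\ge-(\|w\|-\delta)\|u\|$;

(ii) $\langle u,p-w\rangle\le3\epsilon\|u\|$;

(iii) $\varphi(p)+b\|p\|^2\le\varphi(w)+b\|w\|^2-\delta$.

*Then $Q_\varphi:=\varphi+b\|\cdot\|^2+\langle u,\cdot\rangle$ and $Q_\psi:=\psi+b\|\cdot\|^2+\langle u,\cdot\rangle$ have the same minimizers on $\mathbb B$, and $\varphi=\psi$ at these points.*

**Proof.** Let $\varphi(w)<\psi(w)$. If $\delta\|u\|>2H$, then (i) gives

$$Q_\varphi(-\|w\|u/\|u\|)-Q_\varphi(w)\le2H-\delta\|u\|<0.$$

Otherwise, (ii) and (iii) give $Q_\varphi(p)-Q_\varphi(w)\le-\delta+6H\epsilon/\delta<0$. In both cases $w$ does not minimize $Q_\varphi$.

Hence $Q_\varphi=Q_\psi$ at every minimizer of $Q_\varphi$. Since $Q_\varphi\le Q_\psi$, the minimal values coincide, and so do the sets of minimizers. ■

## 3 Long-Step Proximal Point Type Algorithm

Let $0<\mu\le L$ and $M\ge0$. We use the following hypotheses.

- **(H1)** $f(x,x)=0$ and $f(x,\cdot)$ is lower semicontinuous for all $x\in K$, and (EP) has a solution $\bar x$.
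- **(H2)** $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ for all $x,y\in K$.
- **(H3)** For all $y,z\in K$, the function $f(\cdot,y)-f(\cdot,z)$ is differentiable relative to $K$, with a gradient $G(\cdot\,;y,z)$ satisfying, for all $x,x'\in K$,

$$\|G(x;y,z)\|\le L\|y-z\|,\qquad\|G(x;y,z)-G(x';y,z)\|\le M\|x-x'\|\|y-z\|.$$

**Remark 3** (i) By (H2), the solution is unique. Adding $\varphi(y)-\varphi(x)$ to $f$ affects neither (H2) nor (H3), whatever $\varphi$ is. So these hypotheses put no limit on the nonconvexity of $f(x,\cdot)$.

(ii) Hypotheses (H1) and (H3) give

$$f(x,z)-f(x,y)-f(y,z)\le L\|x-y\|\|y-z\|,\quad\forall x,y,z\in K,\tag{3.1}$$

which implies the Lipschitz-type condition of [12] with $\eta=L/2$.

(iii) By (H1) and (3.1), $f(x,y)\ge-f(\bar x,x)-L\|x-\bar x\|\|y-x\|$. Hence (1.1) has a solution for every finite $\beta>0$.

---

**Algorithm 1** Long-step proximal point algorithm for (EP)

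**Step 0.** Choose $x^0\in K$, $\beta\in\,]1/(2\mu),+\infty[$ and positive numbers $\{\rho_k\}_k$. Set $k=0$.

**Step 1.** Compute $z^k\in\operatorname{Prox}_{\beta f(x^k,\cdot)}(K,x^k)$. [proximal step]

**Step 2.** Set $x^{k+1}=P_K\big(x^k-\rho_kG(x^k;x^k,z^k)\big)$. [correction step]

**Step 3.** Increase $k$ by one and return to Step 1.

---

**Remark 4** For (MVI) with $T(x)=Ax+a$, the direction in Step 2 is $A^\top(x^k-z^k)$. Corrections involving the transposed matrix go back to the projection and contraction methods for convex problems [13, 18]. Below, the proximal point is compared only with the solution. This device is familiar from iterative hard thresholding [6], where it is combined with a restricted isometry assumption.

### 3.1 Convergence Analysis

The analysis rests on one inequality.

**Proposition 5** *Assume (H1)–(H3). Let $x\in K$, $z\in\operatorname{Prox}_{\beta f(x,\cdot)}(K,x)$, $d:=\|x-\bar x\|$ and $s:=\|x-z\|$. Then*

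$$\langle G(x;x,z),x-\bar x\rangle\ge(\mu-b)d^2+bs^2-\frac M2sd^2.\tag{3.2}$$

**Proof.** Put $h:=f(\cdot,x)-f(\cdot,z)$. Comparing $z$ with $\bar x$ in (1.1) gives

$$h(x)=-f(x,z)\ge-f(x,\bar x)+b(s^2-d^2).$$

Subtracting $h(\bar x)=f(\bar x,x)-f(\bar x,z)$ and using (H2), we obtain

$$h(x)-h(\bar x)\ge(\mu-b)d^2+bs^2+f(\bar x,z).\tag{3.3}$$

Here $f(\bar x,z)\ge0$. By (H3), the gradient of $h$ is $Ms$-Lipschitz-continuous, so

$$h(x)-h(\bar x)\le\langle G(x;x,z),x-\bar x\rangle+\frac M2sd^2.$$

Together with (3.3), this yields (3.2). ■

We can now prove the first main result. From here on, $q:=\sqrt{1-\mu^2/L^2}$.

**Theorem 6** *Assume (H1)–(H3) and let $\{x^k\}_k$ be generated by Algorithm 1.*

(a) *If $M=0$ and $\rho_k=1/(\beta L^2)$, then for every $x^0\in K$ and $k\ge0$,*

$$\|x^{k+1}-\bar x\|^2\le\Big(1-\frac{2\beta\mu-1}{\beta^2L^2}\Big)\|x^k-\bar x\|^2.$$

*For $\beta=1/\mu$ the factor equals $q^2$.*

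(b) *Let $\|x^0-\bar x\|\le R$, $MR<2\mu$ and $\beta=1/\mu$. Starting from $R_0:=R$, define*

$$\mu_k:=\mu-\frac{MR_k}2,\qquad\rho_k:=\frac{\mu_k}{L^2},\qquad R_{k+1}:=R_k\sqrt{1-\mu_k^2/L^2}.$$

*Then $\|x^k-\bar x\|\le R_k\le R(1-\mu_0^2/L^2)^{k/2}$. If $L>\mu$, then also*

$$\|x^k-\bar x\|\le CRq^k,\qquad C:=\exp\Big(\frac{\mu MR}{q^2\mu_0^2}\Big).\tag{3.4}$$

**Proof.** Write $d=\|x^k-\bar x\|$, $s=\|x^k-z^k\|$ and $g=G(x^k;x^k,z^k)$. Since $P_K$ is nonexpansive and $\|g\|\le Ls$,

$$\|x^{k+1}-\bar x\|^2\le d^2-2\rho_k\langle g,x^k-\bar x\rangle+\rho_k^2L^2s^2.\tag{3.5}$$

(a): Insert (3.2) and $\rho_k=2b/L^2$ in (3.5). The terms in $s^2$ cancel, leaving $(1-4b(\mu-b)/L^2)d^2$. This is the stated bound.

(b): The sequence $\{R_k\}_k$ is nonincreasing. Hence $0<\mu_0\le\mu_k\le\mu$ and $R_k\le R(1-\mu_0^2/L^2)^{k/2}$.

Suppose that $d\le R_k$. Then $sd^2\le R_k(d^2+s^2)/2$, so (3.2) with $b=\mu/2$ gives

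$$\langle g,x^k-\bar x\rangle\ge\frac{\mu_k}2(d^2+s^2).$$

By (3.5), $\|x^{k+1}-\bar x\|^2\le(1-\mu_k^2/L^2)d^2\le R_{k+1}^2$. The first claim follows by induction.

Finally, $\mu^2-\mu_k^2\le\mu MR_k$ implies

$$R_{k+1}\le qR_k\exp\Big(\frac{\mu MR_k}{2q^2L^2}\Big).$$

Since $\sum_kR_k\le2L^2R/\mu_0^2$, we obtain (3.4). ■

**Remark 7** (i) Although $f$ may be discontinuous, the points $z^k$ satisfy (EP) approximately. With $d=\|x^k-\bar x\|$, the left-hand side of (3.3) is at most $Lds$. As $b<\mu$, this gives $s\le2\beta Ld$ and $f(\bar x,z^k)\le\beta L^2d^2/2$. By (3.1),

$$f(z^k,y)\ge-\tfrac12\beta L^2d^2-L(1+2\beta L)d\,\|y-z^k\|,\quad\forall y\in K.$$

(ii) Approximate solvability and inexact steps are also covered. Suppose only that $f(\bar x,\cdot)\ge-\varepsilon_1$ on $K$, and that each $z^k$ solves (1.1) up to $\varepsilon_2$ in value. Then the right-hand side of (3.2) decreases by $\varepsilon_1+\varepsilon_2$. For $M=0$, $\beta=1/\mu$ and $\rho_k=\mu/L^2$, the same proof gives

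$$\|x^k-\bar x\|^2\le q^{2k}\|x^0-\bar x\|^2+2(\varepsilon_1+\varepsilon_2)/\mu.$$

### 3.2 Optimality of the Rate

For $R>0$, let $\mathcal P_n(\mu,L,M,R)$ be the class of triples $(K,f,x^0)$ in $\mathbb R^n$ that satisfy (H1)–(H3), with $x^0\in K$ and $\|x^0-\bar x\|\le R$.

A *call* specifies $x,y\in K$, a center $c\in\mathbb R^n$ and a parameter $\beta\in\,]0,+\infty]$. Its answer consists of

- all triples $(z,f(x,z),G(x;x,z))$ with $z\in\operatorname{Prox}_{\beta f(x,\cdot)}(K,c)$;
- the germ of $f$ at $(x,y)$, hence its value and all existing derivatives there.

An *$N$-call method* knows $K$, $x^0$ and the constants. It chooses $N$ calls and then an output $\hat x$, each as a measurable function of a random seed and the earlier answers. We take $\hat x\in K$, since projecting onto $K$ does not increase the error. This model includes inertial, relaxed and extragradient methods with adaptive parameters. The dimension-free minimax error is

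$$\mathcal E_N:=\sup_n\ \inf_{N\text{-call methods}}\ \sup_{\mathcal P_n(\mu,L,M,R)}\mathbb E\|\hat x-\bar x\|.$$

Our second main result determines it. Revealing one new direction per call is a classical technique [15], and we use it with random directions as in [20].

**Theorem 8** *Let $L>\mu$ and $MR<2\mu$, and let $C$ be as in (3.4). Then for every $N\ge1$,*

$$Rq^N\le\mathcal E_N\le CRq^N.$$

*In particular, $\mathcal E_N=R(1-\mu^2/L^2)^{N/2}$ when $M=0$. The lower bound already holds for (MVI) on a ball, with $\varphi$ Lipschitz-continuous and $T$ a linear operator known to the method.*

**Proof.** An iteration of Algorithm 1 uses one call, so the upper bound is (3.4).

For the lower bound we may assume $R=1$. Indeed, passing from $f$ to $R^2f(\cdot/R,\cdot/R)$ preserves $\mu$, $L$ and the proximal parameters, and replaces $M$ by $M/R$.

*Step 1: the problems.* Let $n=2D$ with $D>N$. Identify $\mathbb R^n$ with $\mathbb C^D$, so that $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian product. Take $K=\mathbb B$, $x^0=0$ and

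$$T(x)=Le^{i\theta}x,\qquad\cos\theta=\mu/L.$$

This operator is $\mu$-strongly monotone and $L$-Lipschitz-continuous. Hence (MVI) satisfies (H2) and (H3) with $M=0$ for every $\varphi$.

Fix $\sigma\in\,]\mu/L,1[$ and $\lambda\in\,]\mu/(L\sigma),1[$, and put $r_j:=(1-\sigma^2)^{j/2}$. Let $a_0,\dots,a_N$ be a uniformly distributed orthonormal system in $\mathbb C^D$. Define

$$v_j:=\sigma e^{-i\theta}\sum_{l<j}r_la_l,\qquad p_j:=v_j+\lambda r_ja_j\ \ (j<N),\qquad p_N:=v_N+r_Na_N.$$

Then $\|v_j\|^2=1-r_j^2$ and $\|p_N\|=1$. For $j<N$, we have $\|p_j\|^2=1-(1-\lambda^2)r_j^2$ and

$$\langle T(p_N),p_j-p_N\rangle=\mu\|v_j\|^2+L\sigma\lambda r_j^2-\mu=(L\sigma\lambda-\mu)r_j^2=:-m_j.$$

Put $m_N:=0$. The numbers $\|p_j\|$ and $m_j\in[-L,0]$ are deterministic and strictly increasing in $j$. Choose $\delta>0$ such that all their consecutive differences are at least $2\delta$.

Let $H:=2L$, $0<\epsilon<\min\{\delta/3,\delta^2/(6H)\}$ and $\Lambda:=2H/\epsilon$. Define

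$$\varphi_k(w):=\min\Big\{H,\ \min_{j\le k}\big(m_j+\Lambda\|w-p_j\|\big)\Big\},\qquad\varphi:=\varphi_N.$$

Since $\|T(p_N)\|=L\le\Lambda$, each function in the minimum defining $\varphi$ is at least $-\langle T(p_N),w-p_N\rangle$ on $\mathbb B$. Moreover $\varphi(p_N)\le0$. Therefore $\varphi(p_N)=0$, and $\bar x=p_N$ solves (MVI).

*Step 2: an idealized run.* Run the method, answering call number $k=0,\dots,N-1$ as if the function were $\varphi_k$. Call $k$ then depends only on the seed and on $a_0,\dots,a_{k-1}$. The same holds for the output, with $k=N$.

Associate with call $k$ the three vectors $x$, $y$ and $u:=T(x)-2bc$, and with $k=N$ the vector $\hat x$. Let $V_k$ be the complex span of $a_k,\dots,a_N$. Given the seed and $a_0,\dots,a_{k-1}$, every vector $\xi$ associated with $k$ satisfies

$$\mathbb E\|P_{V_k}\xi\|^2\le\frac{N+1-k}{D-k}\|\xi\|^2\le\frac{N+1}D\|\xi\|^2.$$

By Markov's inequality, with probability at least $1-(3N+1)(N+1)/(D\epsilon^2)$,

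$$\|P_{V_k}\xi\|\le\epsilon\|\xi\|\quad\text{for all $k$ and all $\xi$ associated with $k$.}\tag{3.6}$$

*Step 3: under (3.6), the idealized answers are correct for $\varphi$.* Consider call $k$. Up to a constant, its proximal objective is the function $Q_\varphi$ of Lemma 2.

Let $\varphi(w)<\varphi_k(w)$. Then $\|w-p_j\|\le\epsilon$ and $\varphi(w)\ge m_j$ for some $j>k$. Note that $p_j-v_k=P_{V_k}p_j$ and $p_k-p_j\in V_k$, and that

$$\|p_j\|\ge\|p_k\|+2\delta\ge\|v_k\|+2\delta.\tag{3.7}$$

We verify the conditions of Lemma 2 with $p=p_k$.

- By (3.6), $\langle u,w\rangle\ge-(\|v_k\|+2\epsilon)\|u\|$. By (3.7), $\|v_k\|+2\epsilon\le\|w\|-\delta$. This gives (i).
- We have $\langle u,p_k-p_j\rangle\le2\epsilon\|u\|$ and $\langle u,p_j-w\rangle\le\epsilon\|u\|$. This gives (ii).
- We have $\varphi(p_k)\le m_k\le\varphi(w)-\delta$ and $\|p_k\|\le\|w\|$. This gives (iii).

So the proximal sets for $\varphi$ and $\varphi_k$ coincide, and the two functions agree on them.

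For $\xi\in\{x,y\}$ and $j>k$, (3.6) and (3.7) also yield

$$\|\xi-p_j\|\ge\|P_{V_k}p_j\|-\epsilon\ge2\delta-\epsilon>\epsilon.$$

Thus $\varphi=\varphi_k$ near $x$ and near $y$. As $G$ does not depend on $\varphi$, the whole answer is correct. By induction on $k$, the true and idealized runs coincide.

*Step 4: the error.* Under (3.6), $\|\hat x-\bar x\|\ge\|P_{V_N}(\hat x-p_N)\|\ge r_N-\epsilon$. Averaging over the orthonormal system, we find a problem for which

$$\mathbb E\|\hat x-\bar x\|\ge\Big(1-\frac{(3N+1)(N+1)}{D\epsilon^2}\Big)_+(r_N-\epsilon).$$

Let $D\to\infty$, then $\epsilon\to0$, and finally $\sigma\downarrow\mu/L$. We obtain $\mathcal E_N\ge q^N$. ■

**Remark 9** If every $f(x,\cdot)$ is convex, the usual estimate for the extragradient method of [17], with $\beta=1/(2L)$ and intermediate point $z^k$, reads

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\frac12\|x^k-z^k\|^2-\frac\mu L\|z^k-\bar x\|^2\le\Big(1-\frac\mu{4L}\Big)\|x^k-\bar x\|^2.$$

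Accuracy $\varepsilon$ then costs $O((L/\mu)\ln(R/\varepsilon))$ calls. Without convexity, Theorem 8 shows that at least $(L/\mu)^2\ln(R/\varepsilon)$ calls are needed in high dimension when $L\ge\sqrt2\mu$.

### 3.3 Sharpness of the Conditions

Our third main result shows that the numbers $1/(2\mu)$ and $2\mu/M$ in Theorem 6 are thresholds for every method in the above model.

**Theorem 10** *Consider one of the following situations.*

(a) *$L=\mu$, $M=0$, and all calls must use $\beta\le\bar\beta$ for a fixed $\bar\beta<1/(2\mu)$.*

(b) *The calls are unrestricted, $MR>2\mu$, and*

$$L>\frac32MR+\frac{M^2R^2}{2MR-4\mu}.\tag{3.8}$$

*Then there is $\omega>0$, independent of $n\ge2$ and $N$, with the following property. For every $N$-call method, some problem in $\mathcal P_n(\mu,L,M,R)$ with continuous $f$ satisfies*

$$\mathbb P\big(\|\hat x-\bar x\|\le R/2\big)\le(6N+2)\,e^{-\omega(n-1)}.$$

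**Proof.** As before, let $R=1$, $K=\mathbb B$ and $x^0=0$.

*Step 1: constants.* In case (a), set

$$\mu'=\mu,\quad\lambda=\sigma=0,\quad m=-\mu,\quad\delta=\tfrac12\min\{1,\ 1/(2\bar\beta)-\mu\}.$$

In case (b), (3.8) allows us to choose $\mu'\in\,]\mu,M/2[$ so close to $M/2$ that $\lambda:=M^2/(4(\mu'-\mu))$ satisfies $\mu'+\lambda+M\le L$. Then choose $\sigma\in\,]0,1[$ and $m>0$ with $M\sigma/2>m+\mu'$, and set $\delta=\min\{1/2,m\}$.

In both cases put $H:=2\mu'+|m|$. Take $0<\epsilon<\min\{1/6,\delta^2/(6H)\}$ so small that $\Lambda:=2H/\epsilon\ge\mu'+M/2$ and

$$\frac M2(1-2\epsilon)^2\sigma\ge m+\mu',\qquad m+b\big((1-\epsilon)^2-\sigma^2\big)\ge\delta\ \text{ for all admissible }b.\tag{3.9}$$

*Step 2: the problems.* Let $e_1$ be the first coordinate vector and $A:=\mu'\mathrm{Id}+\lambda e_1e_1^\top$. For a unit vector $v\perp e_1$, define

$$\psi(w):=\min\{H,\Lambda\|w-\sigma e_1\|,\Lambda\|w+\sigma e_1\|\},\qquad\varphi_v(w):=\min\{\psi(w),\,m+\Lambda\|w-v\|\},$$

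$$\chi_v(x):=\frac M2(\langle x,v\rangle-2\epsilon)_+^2,\qquad F_v(x,w):=\langle Ax,w\rangle+\chi_v(x)|w_1|+\varphi_v(w).$$

Let $f_v(x,w):=F_v(x,w)-F_v(x,x)$. Hypothesis (H3) holds because

$$G(x;y,z)=A(y-z)+M(\langle x,v\rangle-2\epsilon)_+(|y_1|-|z_1|)v$$

and $\|A\|+M\le L$. Hypothesis (H2) holds because $\chi_v$ is $M$-Lipschitz-continuous on $\mathbb B$, so that, with $\Delta=x-y$,

$$-f_v(x,y)-f_v(y,x)\ge\mu'\|\Delta\|^2+\lambda\Delta_1^2-M\|\Delta\||\Delta_1|\ge\mu\|\Delta\|^2.$$

To verify (H1), write $F_v(v,\cdot)=\ell+\varphi_v$, where $\ell(w)=\mu'\langle v,w\rangle+\chi_v(v)|w_1|$. The function $\ell$ is $\Lambda$-Lipschitz-continuous and at least $-\mu'$ on $\mathbb B$. Also $\ell(v)=\mu'$, and $\ell(\pm\sigma e_1)\ge m+\mu'$ by (3.9).

Adding $\ell$ to any of the four functions that define $\varphi_v$ therefore gives at least $m+\mu'$. Since $F_v(v,v)\le m+\mu'$, the point $\bar x=v$ solves (EP).

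*Step 3: an idealized run.* Let $v$ be uniformly distributed. Run the method with the answers of the bifunction $\langle Ax,w-x\rangle+\psi(w)-\psi(x)$, which does not depend on $v$.

Consider the output $\hat x$ and, for each call, the vectors $x$, $y$ and $u:=Ax-2bc$. By Lemma 1, all these $3N+1$ vectors $\xi$ satisfy $|\langle\xi,v\rangle|\le\epsilon\|\xi\|$, except with probability at most $(6N+2)e^{-(n-1)\epsilon^2/2}$.

Assume that this event occurs, and consider a call. The function $\chi_v$ vanishes near $x$. If $\varphi_v(w)<\psi(w)$, then $\|w-v\|\le\epsilon$ and $\varphi_v(w)\ge m$. In particular, $\varphi_v=\psi$ near $x$ and near $y$.

For such a point $w$, we verify the conditions of Lemma 2 with $p=\pm\sigma e_1$, choosing the sign so that $\langle u,p\rangle\le0$. We have $\langle u,w\rangle\ge-2\epsilon\|u\|$ and $\|w\|-\delta\ge1/3\ge2\epsilon$, which gives (i) and (ii). Condition (iii) follows from $\varphi_v(p)\le0$ and (3.9).

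Thus every answer is correct for $f_v$, and the true run has the same output. It satisfies $\|\hat x-v\|\ge1-\epsilon>1/2$. Averaging over $v$ proves the claim with $\omega=\epsilon^2/2$. ■

The problems in (a) are solved exactly by one call with $\beta=1/\mu$, by Theorem 6(a). Since $\mathcal P_n$ grows with $M$, the conclusion in (b) holds in particular whenever $MR\ge3\mu$ and $L>9\mu$.

## 4 Applications

### 4.1 Mixed and inverse mixed variational inequalities

**Corollary 11** *Let $T:K\to\mathbb R^n$ be $\mu$-strongly monotone and $L$-Lipschitz-continuous, let $\varphi:K\to\mathbb R$ be lower semicontinuous, and suppose that (IMVI) has a solution $\bar x$. For any $x^0\in K$, the iteration*

$$z^k\in\operatorname*{argmin}_{y\in K}\Big\{\langle x^k,T(y)\rangle+\varphi(y)+\frac\mu2\|y-x^k\|^2\Big\},\qquad x^{k+1}=P_K\Big(x^k-\frac\mu{L^2}\big(T(x^k)-T(z^k)\big)\Big)$$

*satisfies $\|x^k-\bar x\|\le q^k\|x^0-\bar x\|$. For $L>\mu$, no $k$-call method has a better dimension-free guarantee on this class.*

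**Proof.** Here $G(x;y,z)=T(y)-T(z)$, so (H1)–(H3) hold with $M=0$ and Theorem 6(a) applies. For linear $T$, problem (MVI) coincides with (IMVI) for $T^\top$. Hence the lower bound of Theorem 8 applies too. ■

**Remark 12** (i) Theorem 6(a) also covers (MVI) with affine $T$. For $T=\mathrm{Id}$ and $K=\mathbb R^n$, as in [12, Examples 26 and 27], Algorithm 1 is the relaxed proximal point method with relaxation $1/\beta$. It converges linearly for every $\beta>1/2$ and every lower semicontinuous $\varphi$ for which a solution exists. This range contains the value $\beta\approx4$ of the unexplained run in [12], although that run used inertia and a different relaxation.

(ii) Strong quasiconvexity can replace strong monotonicity through a quadratic shift of the kind studied in [4]. Let $f$ satisfy (H1), (H3) with $M=0$, and (H2) with $\mu=0$. Suppose that $f(\bar x,\cdot)$ is strongly quasiconvex with modulus $\gamma$. Evaluating it at $(\bar x+y)/2$ gives $f(\bar x,y)\ge\frac\gamma8\|y-\bar x\|^2$.

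Hence $\tilde f(x,y):=f(x,y)-\frac\gamma8\|x-y\|^2$ has the solution $\bar x$ and satisfies (H1)–(H3) with constants $\gamma/4$, $L+\gamma/4$ and $0$. The step (1.1) for $f$ is the step for $\tilde f$ with $1/\tilde\beta=1/\beta+\gamma/4$. So Theorem 6(a) applies to $\tilde f$ for every finite $\beta>4/\gamma$, with no relation between $\gamma$ and $L$.

For (MVI) with nonlinear $T$, hypothesis (H3) may fail. Global convergence is recovered by keeping a separate estimate $p^k$ of $T(\bar x)$.

---

**Algorithm 2** Inertial long-step algorithm for (MVI)

**Step 0.** Choose $x^0\in\mathbb R^n$. Set $p^0=T(x^0)$, $\tau=\mu/(2L^2)$ and $k=0$.

**Step 1.** Compute $z^k\in\operatorname*{argmin}_{y\in K}\{\varphi(y)+\langle p^k,y\rangle+\frac\mu2\|y-x^k\|^2\}$.

**Step 2.** Set $p^{k+1}=p^k+\mu(z^k-x^k)$ and $x^{k+1}=x^k-\tau(T(x^k)-p^{k+1})$.

**Step 3.** Increase $k$ by one and return to Step 1.

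---

For $k\ge1$, eliminating $p^k$ from Step 2 gives the relaxed-inertial form

$$x^{k+1}=x^k+(x^k-x^{k-1})-\tau\big(T(x^k)-T(x^{k-1})\big)+\mu\tau(z^k-x^k).$$

The scheme is a linearized form of Tseng's alternating minimization algorithm [19], close to the primal-dual method of [8]. Both were designed for convex problems.

**Theorem 13** *Let $T:\mathbb R^n\to\mathbb R^n$ be $\mu$-strongly monotone and $L$-Lipschitz-continuous. Let $K$ be closed, not necessarily convex, and let $\varphi:K\to\mathbb R$ be lower semicontinuous. If (MVI) has a solution $\bar x$, then Algorithm 2 is well defined and*

$$\|x^k-\bar x\|^2\le\frac32\Big(1-\frac{\mu^2}{4L^2}\Big)^k\|x^0-\bar x\|^2,\quad\forall k\ge0.$$

**Proof.** The point $\bar x$ minimizes $\varphi+\langle T(\bar x),\cdot\rangle$ on $K$. So $\varphi$ has an affine minorant, and Step 1 has a solution.

Put $e^k:=x^k-\bar x$ and $u^k:=p^k-T(\bar x)$. Comparing $z^k$ and $\bar x$ in these two minimization problems and adding, we get

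$$\langle u^k,z^k-\bar x\rangle\le\frac\mu2\big(\|e^k\|^2-\|z^k-x^k\|^2\big).$$

Consequently,

$$\begin{aligned}\|u^{k+1}\|^2&=\|u^k\|^2+2\mu\langle u^k,z^k-\bar x\rangle-2\mu\langle u^k,e^k\rangle+\mu^2\|z^k-x^k\|^2\\&\le\|u^k-\mu e^k\|^2.\end{aligned}\tag{4.1}$$

Let $\rho:=\mu\tau=\mu^2/(2L^2)$. Since $e^{k+1}-\tau u^{k+1}=e^k-\tau(T(x^k)-T(\bar x))$,

$$\|e^{k+1}-\tau u^{k+1}\|^2\le\Big(1-\frac{3\rho}2\Big)\|e^k\|^2\le\Big(1-\frac\rho2\Big)(1-\rho)\|e^k\|^2.\tag{4.2}$$

Expanding the squares shows that, for all $u,e\in\mathbb R^n$,

$$\|u-\mu e\|^2+2L^2(1-\rho)\|e\|^2=(1-\rho)\|u\|^2+2L^2\|e-\tau u\|^2.\tag{4.3}$$

Define $E_k:=\|u^{k+1}\|^2+2L^2(1-\rho)\|e^k\|^2$. Apply (4.1) at $k+1$, then (4.3) with $(u,e)=(u^{k+1},e^{k+1})$, and then (4.2). This gives $E_{k+1}\le(1-\rho/2)E_k$.

Finally, (4.1) and $p^0=T(x^0)$ give $\|u^1\|^2\le(L^2-\mu^2)\|e^0\|^2$. Hence

$$E_0\le(3L^2-2\mu^2)\|e^0\|^2\le3L^2(1-\rho)\|e^0\|^2,$$

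and the claim follows. ■

By Theorem 8, the resulting number of proximal steps has the optimal dimension-free order when $L\ge\sqrt2\mu$. The next example shows that these steps can be cheap.

**Example 14** Let $K\subseteq\{0,1\}^n$ encode, for instance, the spanning trees or the matchings of a graph. Let $\varphi$ be linear and let $T$ be as in Theorem 13. Since $\|y\|^2=\sum_iy_i$ on $K$, Step 1 is one linear optimization over $K$. Take $x^0\in[0,1]^n$ and $k>4(L/\mu)^2\ln(6n)$. If a solution exists, then $\|x^k-\bar x\|<1/2$, so rounding $x^k$ gives $\bar x$ exactly. Testing the rounded point therefore decides whether (MVI) is solvable.

### 4.2 The relaxed-inertial algorithm

We return to the method of [12], with constant parameters:

$$y^k=x^k+\alpha(x^k-x^{k-1}),\quad z^k\in\operatorname{Prox}_{\beta f(y^k,\cdot)}(K,y^k),\quad x^{k+1}=(1-\rho)y^k+\rho z^k.\tag{4.4}$$

The next result gives one answer to the question about alternative hypotheses raised there. As $M$ plays no role in it, it also shows that some lower bound on $L$ is necessary in Theorem 10(b).

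**Theorem 15** *Assume (H1), (H2) and (3.1) with $\mu\le L<\sqrt2\mu$. Let $\alpha\in[0,3/10]$, and let $K$ be an affine subspace if $\alpha>0$. Take $\beta=1/\mu$, $\rho=\frac12\big(1-L/(\sqrt2\mu)\big)$ and $x^{-1}=x^0\in K$. Then (4.4) satisfies*

$$\|x^k-\bar x\|^2\le2(1-\rho^2)^k\|x^0-\bar x\|^2,\quad\forall k\ge0.$$

**Proof.** Write $d=\|y^k-\bar x\|$, $s=\|y^k-z^k\|$ and $t=\|z^k-\bar x\|$. The definition of $z^k$, (3.1) and (H2) give

$$\frac\mu2(s^2-d^2)\le f(y^k,\bar x)-f(y^k,z^k)\le f(z^k,\bar x)+Lst\le-\mu t^2+Lst.$$

Using $2\sqrt2\,st\le2s^2+t^2$ and $d^2\le2(s^2+t^2)$, we deduce

$$2\langle y^k-\bar x,y^k-z^k\rangle=d^2+s^2-t^2\ge2s^2+t^2-\frac{2L}\mu st\ge2\rho(2s^2+t^2)\ge\rho(2s^2+d^2).$$

With $Q:=1-\rho^2\ge0.97$, it follows that

$$\|x^{k+1}-\bar x\|^2\le Qd^2-\rho^2s^2\le Q\big(d^2-\|x^{k+1}-y^k\|^2\big).$$

The rest follows Alvarez and Attouch [2]. Put $\phi_k=\|x^k-\bar x\|^2$ and $\delta_k=\|x^k-x^{k-1}\|^2$. Then

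$$d^2=(1+\alpha)\phi_k-\alpha\phi_{k-1}+\alpha(1+\alpha)\delta_k,\qquad\|x^{k+1}-y^k\|^2\ge(1-\alpha)(\delta_{k+1}-\alpha\delta_k).$$

So $E_k:=\phi_k-\alpha\phi_{k-1}+2\alpha\delta_k$ satisfies

$$\phi_{k+1}\le Q\big(E_k+\alpha\phi_k-(1-\alpha)\delta_{k+1}\big).$$

Since $2\alpha\le Q(1-\alpha)$, we get $E_{k+1}\le QE_k$. Thus $\phi_k\le\alpha\phi_{k-1}+(1-\alpha)Q^k\phi_0$, and induction yields $\phi_k\le2Q^k\phi_0$. ■

## 5 Conclusions

For solvable strongly monotone equilibrium problems satisfying (H1)–(H3), long global proximal steps make convexity unnecessary within distance $2\mu/M$ of the solution. For (IMVI), and for (MVI) with an operator defined on $\mathbb R^n$, this holds from every starting point. The price is a number of steps of order $(L/\mu)^2$ instead of $L/\mu$, and for $M=0$ the minimax error is known exactly.

We have not treated the boundary cases $\bar\beta=1/(2\mu)$ and $MR=2\mu$, nor general pseudomonotone bifunctions. For large $MR$, the transition from dimension-free to exponential complexity occurs between $L/\mu=\sqrt2$ and $L/\mu=9$, and its exact location remains open.
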